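# Finite-Time Distributed Tracking with Signum Messages at the Mean-Distance Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** George's signum algorithm tracks the average of signals with slope at most $\gamma$ exactly after a finite time, provided that neighbors communicate continuously and without delay. We determine how much of this accuracy survives when messages advance one hop per period $h$. On a fixed connected undirected graph, no algorithm can guarantee a root-mean-square error below $\gamma h\bar d_i$ at node $i$, where $\bar d_i$ is the mean hop distance from $i$. We give a randomized signum algorithm that reaches $\gamma h(\bar d_i+2)$ at every node in finite time. It sends at most two bits per link direction and period in expectation, and it is exact when $h=0$. It assumes labeled nodes, a known topology, and shared random draws independent of the signals. For deterministic algorithms, the best ratio to $\gamma h\bar d_i$ that can be guaranteed on all graphs is at least $3$ for every fixed message length, and it tends to $3$ as that length grows.

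## I. Introduction

We consider a sensor network that must locate a maneuvering target from bearings, with no motion model. George [1] reduced this task to dynamic average consensus and solved it with a signum protocol of the kind introduced by Chen, Cao and Ren [2]. The main theorem of [1] gives zero consensus error after a finite time when the gain is at least $1+\gamma\sqrt n/\lambda_2$. Here $n$ is the number of nodes and $\lambda_2$ is the algebraic connectivity. Related work removes the initialization requirement [3], gives combinatorial gain conditions and tight settling times [4], [5], and treats higher derivatives [6]. These exactness results assume instantaneous communication.

With sampled or delayed communication, the error bounds for linear algorithms depend on the Laplacian spectrum [7], [8]. Load-balancing rules close to the sampled signum protocol have bounds that depend on edge expansion or on $n$ [9], [10]. Tree aggregation [11] and lifted Markov chains [12] compute averages in a time of the order of the diameter, so that order is known to be attainable. Flooding every sample gives the smallest possible error, but each node must then relay $n$ numbers per period.

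This paper extends the finite-time theorem of [1] to every period $h\ge0$, with an error that is optimal up to an additive $2\gamma h$ on every graph and at every node (Theorem 1). At $h=0$ we recover exact tracking, with a gain and a settling time that do not depend on the network. That case is easy once a spanning tree is available, and the contribution lies in $h>0$. Theorem 2 replaces the expected budget of two bits by a hard limit, at an additive logarithmic cost for the worst node. Theorem 3 shows that randomization is necessary, with a sharp deterministic factor of $3$. We know of no earlier result that gives either constant under a bit budget independent of the network. Unlike [1], our algorithms need a one-time set-up (Assumption 3).

Several ingredients are borrowed. Shortest-path trees rooted at a median appear in [13], and dithered quantization for consensus appears in [14]. Updating an old aggregate by sampled increments is familiar from variance reduction [15] and distributed counting [16]. The pipelining argument is the classical one for concurrent broadcast [11], [17]. Ramsey arguments for distributed lower bounds appear in [18].

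Sections II and III give the notation and the problem. Section IV contains the algorithms and proofs, Section V evaluates the bounds, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with hop distances $d_{ij}$ and diameter $D$. Define
$$\bar d_i=\frac1n\sum_j d_{ij}.$$
Fix a node $c$ that minimizes $\bar d_i$, and a shortest-path tree rooted at $c$. Let $\mathcal C_v$ be the set of children of $v$, and let $n_v$ be the size of its subtree. Put $\tau_{ij}=d_{ic}+d_{cj}$. Counting ancestors and using the triangle inequality gives
$$\frac1n\sum_v n_v=\bar d_c+1,\qquad 0\le\tau_{ij}-d_{ij}\le2d_{cj},\qquad \max_i\bar d_i\ge \frac D2. \tag{1}$$

In discrete time we set $\operatorname{sgn}0=1$. Differential equations with $\operatorname{sgn}$ are understood in the sense of Filippov. We write $t_+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$.

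We use Ramsey's theorem [19] in the following form. Given $s$, $M$ and a finite set of colors, there is $N_0$ such that every coloring of the $s$-subsets of a set with at least $N_0$ elements has an $M$-subset whose $s$-subsets all have the same color.

## III. Problem Formulation

Sensor $i$ is located at $\mathbf s_i\in\mathbb R^2$ and measures its bearing to a target at $\mathbf p(t)$. If $\boldsymbol\nu_i(t)$ is a unit normal to this bearing, then $\boldsymbol\nu_i^\top\mathbf p=\boldsymbol\nu_i^\top\mathbf s_i$. Following [1], put
$$\mathbf P_i=\boldsymbol\nu_i\boldsymbol\nu_i^\top,\qquad \mathbf q_i=\mathbf P_i\mathbf s_i.$$
The network averages satisfy $\bar{\mathbf P}\mathbf p=\bar{\mathbf q}$, so it suffices to track the averages of six scalar signals. We treat one of them, denoted $\phi_i$, with average $\bar\phi$. All bit counts are per scalar signal.

**Assumption 1.** Each $\phi_i:[0,\infty)\to\mathbb R$ is $\gamma$-Lipschitz for a known $\gamma>0$. The signals do not depend on the algorithm's random draws.

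**Assumption 2.** The graph $\mathcal G$ is fixed, undirected and connected.

For $h>0$, we abbreviate $\phi_i(kh)$ to $\phi_i[k]$. At step $k$, a node knows its own signal up to time $kh$ and all messages sent to it at earlier steps. It outputs an estimate $x_i[k]$ and sends a message to each neighbor. For $h=0$, neighbors exchange their states continuously, as in [1]. Write $\tilde x_i=x_i-\bar\phi$ and $R=\max_i|\phi_i(0)|$.

The usual propagation argument gives a benchmark.

**Proposition 1.** Let $h>0$. For every algorithm, with any message length and any randomization, every node $i$ and every $k\ge D$, there are signals satisfying Assumption 1, with $R=0$, such that
$$\big(\mathbb E\,\tilde x_i[k]^2\big)^{1/2}\ge\gamma h\bar d_i.$$

**Proof.** The output $x_i[k]$ depends on $\phi_j$ only up to time $(k-d_{ij})h$. It therefore has the same law for the two inputs
$$\phi_j(t)=\pm\gamma\big(t-(k-d_{ij})h\big)_+.$$
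Their averages at step $k$ are $\pm\gamma h\bar d_i$. The mean of the two mean-square errors is $\mathbb E\,x_i[k]^2+(\gamma h\bar d_i)^2$. ∎

**Remark 1.** The ramps used here and in Theorem 3 can be smoothed and truncated with arbitrarily small loss. The lower bounds thus also apply to bounded, continuously differentiable signals, as assumed in [1].

## IV. Proposed Distributed Algorithm

The algorithm has two parts. Signum trackers on the tree deliver an unbiased average of old values. Single bits from randomly chosen nodes travel along shortest paths and account for the more recent changes.

**Assumption 3.** The nodes know their labels and the graph, and they share a sequence of independent random draws.

**Remark 2.** In Theorem 1, each estimate involves at most $2D$ consecutive shared draws, so these may be repeated with period $2D$. Labeled nodes can therefore establish what the theorem needs in finitely many steps, by flooding their adjacency lists and $2D$ draws. Time is counted from the end of this set-up.

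**Lemma 1.** Let $\delta>0$, suppose that $|f[k]-f[k-1]|\le\delta$ for $k\ge1$, and define
$$y[0]=0,\qquad y[k]=y[k-1]+\delta\operatorname{sgn}\big(f[k]-y[k-1]\big).$$

(i) If $|f[k]|\le F[k]$ for all $k$, with $F$ nondecreasing, then $|y[k]|\le F[k]+\delta$.

(ii) If $|f[K]|\le(K+1)\delta$, then $|y[k]-f[k]|\le\delta$ for all $k\ge K$.

(iii) Let $f=u+\delta\xi$, where $u$ is deterministic, $|u[K]|\le K\delta$, and $\xi$ is uniform on $[-1,1]$ and constant in time. For $k\ge K$, the error $e=y[k]-u[k]$ satisfies
$$|e|\le2\delta,\qquad \mathbb Ee=0,\qquad \mathbb Ee^2\le\delta^2.$$

**Proof.** (i) An upward step starts at or below $f[k]$, and a downward step starts above it. Induction gives the bound.

(ii) We have
$$|y[k]-f[k]|=\big|\,|f[k]-y[k-1]|-\delta\,\big|.$$
Hence the inequality $|y-f|\le\delta$ persists once it holds. Suppose that it fails at $K$, and thus at all earlier steps. By symmetry, take $f[0]>\delta$.

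If $f[k-1]-y[k-1]>\delta$, the next step is upward and leaves $f[k]-y[k]>-\delta$. For $k\le K$, this difference must then exceed $\delta$. Thus $y[K]=K\delta$ and $f[K]>(K+1)\delta$, a contradiction.

(iii) By (ii), $y[k]$ is a point of the lattice $\delta(k+2\mathbb Z)$ nearest to $u[k]+\delta\xi$. Let $z$ be the lattice point with $z\le u[k]<z+2\delta$. Then $y[k]=z+2\delta$ with probability $(u[k]-z)/(2\delta)$, and almost surely $y[k]=z$ otherwise. The mean is $u[k]$, and the variance is $(u[k]-z)(z+2\delta-u[k])\le\delta^2$. ∎

Because the dither is constant in time, the output obeys the same increment bound as the input. Trackers can therefore be cascaded without raising the gain.

### A. Dynamic Average-Consensus Algorithm

Fix $\beta>\gamma$. First let $h>0$, and put $\delta=\beta h$.

*Tree part.* Each node $v$ draws an independent private dither $\xi_v$, uniform on $[-1,1]$. With $y_v[k]=0$ for $k\le0$, it computes
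$$u_v[k]=\frac1{n_v}\Big(\phi_v[k]+\sum_{w\in\mathcal C_v}n_w\,y_w[k-1]\Big),\qquad k\ge0, \tag{2a}$$
$$y_v[k]=y_v[k-1]+\delta\operatorname{sgn}\big(u_v[k]+\delta\xi_v-y_v[k-1]\big),\qquad k\ge1. \tag{2b}$$
It sends the sign in (2b) to its parent, which can then reconstruct $y_v$. The root's signs are relayed down the tree, so node $i$ knows $y_c[k-d_{ic}]$ at step $k$.

*Sampling part.* For each $s\ge1$, the shared draws select a uniformly random node $j_s$. At step $s$, this node forms the bit
$$b_s=\operatorname{sgn}\big(\phi_{j_s}[s]-\phi_{j_s}[s-1]+\gamma h\zeta_s\big), \tag{3}$$
where $\zeta_s$ is a fresh uniform variable on $[-1,1]$. Each node $v$ sends $b_s$ to its neighbors at step $s+d_{vj_s}$. Bits sent together are ordered by $s$. The schedule is known to all nodes, so no headers are needed.

*Estimate.* Node $i$ outputs
$$x_i[k]=y_c[k-d_{ic}]+\gamma h\sum_{s\ge1}b_s\,\mathbf 1\{d_{ij_s}\le k-s<\tau_{ij_s}\}. \tag{4}$$

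For $h=0$, the dithers, the delays and the sampling part are dropped. With zero initial states, the algorithm is
$$\dot y_v=\beta\operatorname{sgn}(u_v-y_v),\qquad x_c=y_c,\qquad \dot x_i=\beta\operatorname{sgn}(x_{\mathrm{parent}(i)}-x_i)\quad(i\ne c). \tag{5}$$

### B. Convergence Result

**Theorem 1.** Let Assumptions 1–3 hold, let $\beta>\gamma$ and $h\ge0$, and put
$$t^*=\frac{R+2\beta hD}{\beta-\gamma}+2hD.$$
If $h=0$, then $\tilde x_i(t)=0$ for all $i$ and all $t\ge t^*$.

If $h>0$, then for all $i$ and all $k$ with $kh\ge t^*$,
$$|\tilde x_i[k]|\le4\gamma hD+2\beta h(D+1)\quad\text{for every outcome of the draws}, \tag{6}$$
$$\mathbb E\,\tilde x_i[k]^2\le\gamma^2h^2(\bar d_i^{\,2}+2\bar d_c)+\beta^2h^2(\bar d_c+1). \tag{7}$$
In particular, for $\gamma<\beta\le\sqrt2\,\gamma$,
$$\big(\mathbb E\,\tilde x_i[k]^2\big)^{1/2}\le\gamma h(\bar d_i+2). \tag{8}$$
At each step, each link carries at most two bits per direction in expectation.

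**Proof.** Let $h=0$. Each $u_v$ is $\beta$-Lipschitz, so $|y_v-u_v|$ is nonincreasing. Until this difference vanishes, $|y_v(t)|=\beta t<|u_v(t)|$. Induction from the leaves gives
$$|y_v(t)|\le|u_v(t)|\le R+\gamma t.$$
Hence $y_v=u_v$ for all $v$ once $t\ge R/(\beta-\gamma)$, and then $y_c=\bar\phi$. The same monotonicity, applied from the root downward, gives $x_i=y_c$ at all times.

Now let $h>0$. By (2a), the increments of $u_v$ are at most $\delta$ in absolute value. Let $H_v\le D$ be the height of the subtree at $v$. Lemma 1(i) and induction from the leaves give
$$|u_v[k]|\le R+\gamma hk+2\delta H_v.$$
Therefore $|u_v[k]|\le k\delta$ whenever $kh\ge t^*-2hD$.

For such $k$, put $e_v[k]=y_v[k]-u_v[k]$. The input $u_v$ does not depend on $\xi_v$, so Lemma 1(iii) applies conditionally on all the other dithers. Of two distinct nodes, one, say $w$, is not an ancestor of the other, $v$. Then $e_w$ does not depend on $\xi_v$. Errors at distinct nodes are consequently uncorrelated, even at different steps in this range.

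Unrolling (2a) gives, for $kh\ge t^*$,
$$y_c[k-d_{ic}]=\frac1n\sum_j\phi_j[k-\tau_{ij}]+\sum_j\frac{n_j}{n}\,e_j[k-\tau_{ij}]. \tag{9}$$
By (1), the last sum has absolute value at most $2\delta(\bar d_c+1)$. Its mean is zero, and its variance is at most
$$\delta^2\sum_j(n_j/n)^2\le\delta^2(\bar d_c+1).$$
The first term in (9) is within $2\gamma hD$ of $\bar\phi[k]$, and the sum in (4) has at most $2D$ nonzero terms. This proves (6).

By (3),
$$\mathbb E[\gamma h\,b_s\mid j_s=j]=\phi_j[s]-\phi_j[s-1].$$
The mean of the second term in (4) thus telescopes to
$$\frac1n\sum_j\big(\phi_j[k-d_{ij}]-\phi_j[k-\tau_{ij}]\big).$$
Together with (9), this yields
$$\mathbb E\,x_i[k]=\frac1n\sum_j\phi_j[k-d_{ij}],$$
so the bias is at most $\gamma h\bar d_i$.

The summands in (4) are independent of each other and of the tree part. By (1), their total variance is at most
$$\gamma^2h^2\sum_s\Pr\{d_{ij_s}\le k-s<\tau_{ij_s}\}=\frac{\gamma^2h^2}{n}\sum_j(\tau_{ij}-d_{ij})\le2\gamma^2h^2\bar d_c.$$
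Adding the squared bias and the two variances gives (7). If $\beta^2\le2\gamma^2$, the right side of (7) is at most $\gamma^2h^2(\bar d_i^{\,2}+4\bar d_i+2)$, which gives (8).

Finally, the tree part uses at most one bit per link direction. The expected number of sampled bits sent by $v$ at step $k$ is
$$\sum_{j:\,d_{vj}<k}\Pr\{j_{k-d_{vj}}=j\}\le1.\qquad∎$$

Several sampled bits can reach a node at the same step. To obey a hard limit, we give priority to a sparse stream of samples and use denser, slower streams for older increments.

**Theorem 2.** Let Assumptions 1–3 hold, with $h>0$ and $\gamma<\beta\le\sqrt2\,\gamma$. There is an algorithm that never sends more than two bits per link direction and step, and that satisfies
$$\mathbb E\,\tilde x_i[k]^2\le\gamma^2h^2\big[(\bar d_i+5)^2+82D\log_2(4D)\big]$$
for all $i$ and all $kh\ge t^*$. Its root-mean-square error at the worst node is therefore at most $\gamma h\big(\max_i\bar d_i+O(\log 2D)\big)$.

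**Proof.** Keep the tree part. Let $2^Q$ be the least power of two that is at least $D$, and put
$$W=8\cdot2^Q<16D,\qquad W_q=W/2^q,\qquad z_q=5\cdot2^q.$$
For each class $q=0,\dots,Q$, partition the positive integers into consecutive blocks of length $W_q$. For each class and block, the shared draws select, independently and uniformly, a step $s$ in the block and a node $j$. At step $s$, node $j$ creates a token that carries a bit formed as in (3).

Smaller classes have priority, and within a class earlier blocks have priority. At each step, each node broadcasts the bit of the highest-priority token that it holds and has not yet sent, if there is one. The schedule depends only on the graph and the shared draws, so again no headers are needed.

*Delay.* We claim that a class-$q$ token $T$ created at $(s,j)$ is sent by each node $v$ no later than step $s+d_{jv}+z_q$. This step precedes $s+W$.

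We use induction on $s$. Tokens created at or before $s-W$ have then been sent by all nodes before step $s$. Let $\mathcal H$ be the set of tokens of higher priority than $T$ created strictly between $s-W$ and $s+W$. Counting blocks gives
$$|\mathcal H|\le\sum_{q'=0}^q(2^{q'+1}+1)\le z_q.$$

Take a shortest path $v_0=j,v_1,\dots,v$. We show by induction on $m+p$ that, for $0\le p\le|\mathcal H|$, node $v_m$ has sent either $T$ or at least $p+1$ members of $\mathcal H$ by step $s+m+p$.

Suppose that it has done neither before this step. It has then sent exactly $p$ members of $\mathcal H$. It also holds $T$ or at least $p+1$ members of $\mathcal H$, either because $m=0$ or by the statement for $v_{m-1}$. So it holds an unsent member of $\mathcal H\cup\{T\}$. Every available token of higher priority than $T$ belongs to $\mathcal H$, so it now sends a member of $\mathcal H\cup\{T\}$. Taking $p=|\mathcal H|$ proves the claim.

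*Estimate.* To $y_c[k-d_{ic}]$, node $i$ adds $\gamma hW_q$ times the bit of each class-$q$ token $(s,j)$ with
$$z_q\le k-s-d_{ij}<z_{q+1},\qquad k-s<\tau_{ij}.$$
By the claim, it holds all these tokens. Each pair $(s,j)$ is drawn in class $q$ with probability $1/(nW_q)$, and $z_{Q+1}>2D$. Telescoping as before gives
$$\mathbb E\,x_i[k]=\frac1n\sum_j\phi_j\big[k-\min\{d_{ij}+5,\tau_{ij}\}\big].$$
The bias is thus at most $\gamma h(\bar d_i+5)$.

The token contributions are independent. Class $q$ contributes variance at most
$$\gamma^2h^2W_q(z_{q+1}-z_q)=5W\gamma^2h^2\le80D\gamma^2h^2,$$
and there are $Q+1\le\log_2(4D)$ classes. The tree part contributes at most $4D\gamma^2h^2$. Summing gives the stated bound, and the last assertion follows from (1). ∎

### C. The Limit for Deterministic Algorithms

The lower bound rests on the following selection lemma.

**Lemma 2.** For every $s\ge1$ and $\eta\in(0,1)$, there is $N=N(s,\eta)\ge s$ with the following property. For each $s$-subset $J\subseteq[N]$, let $F_J$ be a map on $\{\pm1\}^J$ with fewer than $2^s$ values. Then there are a nonempty family $A$ of $s$-subsets, vectors $\sigma^+,\sigma^-\in\{\pm1\}^N$, and a set $Y\subseteq\bigcup_{J\in A}J$ such that:

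- $|Y|\ge(1-\eta)N$;
- $\sigma^+=1$ and $\sigma^-=-1$ on $Y$;
- $F_J(\sigma^+|_J)=F_J(\sigma^-|_J)$ for all $J\in A$.

**Proof.** List each $J$ in increasing order. Since $F_J$ is not injective, there are $\alpha^+,\alpha^-\in\{\pm1\}^s$ with the same image, and a position $p$ with $\alpha_p^\pm=\pm1$. Color $J$ by such a triple $(\alpha^+,\alpha^-,p)$.

Apply Ramsey's theorem with $M=\lceil2s/\eta\rceil$, and take $N\ge2N_0/\eta$. Remove disjoint monochromatic $M$-sets until fewer than $N_0$ elements remain.

In a removed set of color $(\alpha^+,\alpha^-,p)$, call the first $p-1$ and the last $s-p$ elements its core. On the core, let $\sigma^\pm$ take the entries of $\alpha^\pm$ other than the $p$th, in order. Put each other element $g$ of the set in $Y$, set $\sigma_g^\pm=\pm1$, and put $J=\text{core}\cup\{g\}$ in $A$. Then $\sigma^\pm|_J=\alpha^\pm$, as required.

Define $\sigma^\pm$ arbitrarily on the elements that were never removed. These elements and the cores number at most $\eta N$ in total. ∎

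**Theorem 3.** Let $h>0$, and let $B\ge1$ be the number of bits allowed per link direction and step.

(a) Under Assumptions 1–3, for every $\beta>\gamma$ there is a deterministic algorithm with
$$|\tilde x_i[k]|\le3(\gamma+\beta/B)\,h\bar d_i\qquad\text{for all } i \text{ and all } kh\ge t^*.$$

(b) For every $\varepsilon>0$, there is a connected graph with $D\ge1/\varepsilon$ that has the following property. For every deterministic algorithm, even one designed for this graph, and every $k_0$, there are a node $i$ with $\bar d_i\ge D/5$, a step $k>k_0$, and $\gamma$-Lipschitz signals that vanish up to time $k_0h$, such that
$$|\tilde x_i[k]|\ge(3-\varepsilon)\gamma h\bar d_i.$$

**Proof of (a).** Drop the dithers and the sampling part. Replace (2b) by $B$ signum updates of size $\delta/B$, applied to the linear interpolation from $u_v[k-1]$ to $u_v[k]$. The bound on $|u_v|$ in the proof of Theorem 1 still holds. Lemma 1(ii) now gives $|e_v|\le\delta/B$ in (9). By (1),
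$$|\tilde x_i[k]|\le\gamma h(\bar d_i+2\bar d_c)+\frac{\beta h}{B}(\bar d_c+1).$$
The result follows because $\bar d_c\le\bar d_i$ and $\bar d_i\ge1/2$.

**Proof of (b).** We build $L$ layers of bottlenecks, $a$ hops apart, and choose the signals so that each layer withholds the relevant information for $2a$ extra steps.

*Step 1: the graph.* Fix integers $L,a\ge2$ and a number $\eta\in(0,1)$. For $\ell=L,L-1,\dots,1$, define
$$P_\ell=\prod_{j>\ell}s_j\binom{N_j}{s_j},\qquad s_\ell=3La(B+1)P_\ell+1,\qquad N_\ell=N(s_\ell,\eta).$$

An auxiliary graph $\Gamma$ has levels $0,\dots,L+1$. Its vertices of level $p$ are all $L$-tuples whose $j$th entry is:

- an element $g_j\in[N_j]$, if $p=0$;
- a pair $(g_j,J_j)$, where $J_j$ is an $s_j$-subset of $[N_j]$ and $g_j\in J_j$, if $0<p<j$;
- an $s_j$-subset $J_j$ of $[N_j]$, if $p=j$;
- a nonempty family $A_j$ of such subsets, if $p>j$.

Two vertices on consecutive levels are adjacent if they agree on every symbol they share, and if the relations $g_j\in J_j$ and $J_j\in A_j$ hold among the symbols that occur in the two vertices.

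To obtain $\mathcal G$, split each vertex $v$ of level $1,\dots,L$ into nodes $v^-$ and $v^+$, joined by one link called its *gate*. On levels $0$ and $L+1$, put $v^\pm=v$. Replace each edge from $v$ up to $w$ by a path of $a$ links from $v^+$ to $w^-$. Attach equally many leaves to all level-0 vertices, enough that these leaves form at least a fraction $1-\eta$ of all nodes.

Put $r=(L+1)(a+1)$. A leaf at $(g_1,\dots,g_L)$ is within distance $r$ of the top vertex $(A_1,\dots,A_L)$ whenever each $g_j$ lies in a member of $A_j$. Every node is within distance $r$ of level 0. The top vertex whose families contain all the subsets is within distance $r$ of every level-0 vertex. Hence $\mathcal G$ is connected and $D\le4r$.

*Step 2: comparing inputs.* Count steps from $k_0$. An *input* assigns a sign to each level-0 vertex, whose leaves then carry the signal $\pm\gamma t_+$ accordingly. All other signals are zero.

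For two inputs, let $\theta(v)$ be the first step at which the information held by node $v$ differs, with $\theta(v)=\infty$ if it never does. Suppose that $\theta(v)$ is finite and that the two signals at $v$ agree. Then some neighbor sent $v$ a differing message at step $\theta(v)-1$. Tracing these messages back gives a path from a leaf with differing signals to $v$, along which $\theta$ increases strictly. Call it a *trail*. A trail ending at $w^\pm$ projects to a walk in $\Gamma$, and each edge of this walk increases $\theta$ by at least $a$.

We construct families $A_1^*,\dots,A_L^*$ and sets of inputs $\mathcal F_0\supseteq\dots\supseteq\mathcal F_L$. The inputs in $\mathcal F_m$ are indexed by the functions
$$\omega:\prod_{j>m}[N_j]\to\{\pm1\}.$$
The sign at $(g_1,\dots,g_L)$ depends on $\omega$ only through $\omega(g_{m+1},\dots,g_L)$. We maintain the following property.

> $(H_m)$ For any two inputs in $\mathcal F_m$, every vertex $w$ of level $p>m$ with $A_j=A_j^*$ for all $j\le m$ satisfies $\theta(w^\pm)\ge(p+2m)a$.

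Let $\mathcal F_0$ contain all inputs. Then $(H_0)$ holds because trails start at level 0. Assume that the construction is complete through $\ell-1$.

*Step 3: what a gate can know.* Let $v$ have level $\ell$, with $A_j=A_j^*$ for $j<\ell$. Write its remaining entries as $J_\ell$ and $(g_j,J_j)_{j>\ell}$, and put
$$S=J_\ell\times\{(g_{\ell+1},\dots,g_L)\}.$$
We claim that $\theta(v^-)\ge3\ell a$ for any two inputs in $\mathcal F_{\ell-1}$ whose indices agree on $S$.

Consider a trail to $v^-$, and let $w$ be its last vertex of level $0$ or $\ell+1$. After $w$, the walk stays in levels $1,\dots,\ell$.

Suppose that $w$ has level 0. The symbols $J_\ell,g_{\ell+1},\dots,g_L$ stay constant within levels $1,\dots,\ell$. Hence the entries $\ell,\dots,L$ of $w$ form an element of $S$. Those of the walk's starting vertex do not, because its signs differ. These entries stay constant within levels $0,\dots,\ell-1$, so the walk reached level $\ell$ before $w$. It therefore has at least $3\ell$ edges.

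Suppose instead that $w$ has level $\ell+1$, and let $m\ge1$ be the lowest level visited afterward. The entries $A_1,\dots,A_{m-1}$ stay constant from $w$ to $v$, so $(H_{m-1})$ applies to $w$. Consequently,
$$\theta(v^-)\ge\big[(\ell+1)+2(m-1)+(\ell+1-m)+(\ell-m)\big]a=3\ell a.$$
This proves the claim.

*Step 4: fixing the gate messages.* For a given $J_\ell=J$, there are $P_\ell$ vertices $v$ of the kind considered in Step 3. For each of them, the messages from $v^-$ to $v^+$ at steps $0,\dots,3\ell a-1$ are a function of $\omega|_S$. Identify $\omega|_S$ with an element of $\{\pm1\}^J$.

Let $F_J(\alpha)$ list the values of these $P_\ell$ functions at $\alpha$. The map $F_J$ has at most $2^{3\ell a(B+1)P_\ell}<2^{s_\ell}$ values. Lemma 2 therefore supplies $A_\ell^*$, $Y_\ell$ and $\sigma^\pm$. Define the input of $\mathcal F_\ell$ with index $\omega'$ to be the input of $\mathcal F_{\ell-1}$ with index
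$$\omega(g_\ell,\dots,g_L)=\sigma^{\,\omega'(g_{\ell+1},\dots,g_L)}_{g_\ell}.$$

Compare two inputs in $\mathcal F_\ell$, and take $v$ as in Step 3 with $J_\ell\in A_\ell^*$. By construction, its gate sends no differing message upward before step $3\ell a$. A trail that reaches $v^+$ from above comes from a vertex of level $\ell+1$ to which $(H_{\ell-1})$ applies. It arrives no earlier than $(3\ell-1)a+a$. Thus $\theta(v^+)\ge3\ell a$.

Now let $w$ be as in $(H_\ell)$. A trail to $w^\pm$ leaves level $\ell$ for the last time from such a node $v^+$, and it then traverses at least $p-\ell$ edges of $\Gamma$. This proves $(H_\ell)$.

*Step 5: the error.* The set $\mathcal F_L$ consists of two inputs. By $(H_L)$, the node $i=(A_1^*,\dots,A_L^*)$ gives the same output for both at step $3La$.

Put $\eta'=(L+1)\eta$. The leaves at $Y_1\times\dots\times Y_L$ form at least a fraction $1-\eta'$ of all nodes. They all have slope $\gamma$ in one input and $-\gamma$ in the other. For one of the two inputs, therefore,
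$$|\tilde x_i[3La]|\ge3La\,\gamma h\,(1-2\eta').$$
These leaves are within distance $r$ of $i$, and every attached leaf is at distance at least $(L+1)a$ from $i$. Hence
$$(1-\eta)(L+1)a\le\bar d_i\le r(1+4\eta').$$
Choosing $L$ and $a$ large, and then $\eta$ small, gives all the assertions. ∎

**Remark 3.** At the nodes found in Theorem 3(b), the two-bit algorithm of Theorem 2 is within a factor $1+O(D^{-1}\log D)$ of the limit. The graphs are extremely large, however. The theorem does not address message lengths that grow with $n$.

### D. Switching Networks

The tree can be avoided at a cost in accuracy.

**Proposition 2.** Let Assumption 1 hold, with $h>0$ and $\gamma<\beta\le\sqrt2\,\gamma$. Suppose that the nodes know $n$ and their labels, and share random draws. Let the graph be unknown, possibly directed, and arbitrary at each step, subject to being strongly connected. With one broadcast bit per node and step, one can achieve
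$$\big(\mathbb E\,\tilde x_i[k]^2\big)^{1/2}\le4\gamma h\,n\sqrt{n+1}\qquad\text{for }kh\ge\frac R{\beta-\gamma}+4n^2h.$$

**Proof.** A designated node can announce one bit in $n$ steps, by having all nodes relay the logical OR of what they have heard. Divide time into slots of length $H=2nh$, with two announcements per slot.

In slot $m\ge1$, the first announcement is the bit (3), with $H$ in place of $h$, for a random node's increment over $[(m-1)H,mH]$. Each node also runs the dithered tracker of Lemma 1 on its own samples at times $pnH$, $p=0,1,\dots$, with step $\beta nH$. The second announcements carry these trackers' bits in turn.

At time $t$, put $p=\lfloor t/(nH)\rfloor-1$ and $m=\lfloor t/H\rfloor-1$. Each node outputs the average of the trackers after update $p$, plus $\gamma H$ times the sum of the sampled bits from slots $pn+1,\dots,m$.

For the stated times, $pnH\ge R/(\beta-\gamma)$, so Lemma 1(iii) applies. The output has mean $\bar\phi(mH)$, and hence bias at most $2\gamma H$. Its variance is at most
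$$(\beta nH)^2/n+2n\gamma^2H^2\le4n\gamma^2H^2.\qquad∎$$

We do not claim that this bound is optimal.

### E. Distributed Tracking Algorithm

Suppose that the target stays in a known disk $\|\mathbf p\|_2\le\varrho$.

**Algorithm 1** (at sensor $i$).

1. Form $\mathbf P_i$ and $\mathbf q_i$ from the current bearing.
2. Apply (2)–(4), or (5) if $h=0$, to each of their six entries.
3. Assemble the outputs into $\hat{\mathbf P}_i$ and $\hat{\mathbf q}_i$.
4. Output the least-norm minimizer $\mathbf p_i$ of $\|\hat{\mathbf P}_i\mathbf z-\hat{\mathbf q}_i\|_2$ over $\|\mathbf z\|_2\le\varrho$.

**Theorem 4.** Let Assumptions 1–3 hold for all six entries, with $R$ bounding their initial absolute values. Let $\gamma<\beta\le\sqrt2\,\gamma$ and $\bar{\mathbf P}(t)\succeq\mu I$ with $\mu>0$. At every output time $t\ge t^*$,
$$\big(\mathbb E\|\mathbf p_i-\mathbf p\|_2^2\big)^{1/2}\le\frac{2\sqrt{6(1+\varrho^2)}}{\mu}\,\gamma h(\bar d_i+2).$$

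**Proof.** Let $\mathbf e\in\mathbb R^6$ collect the consensus errors at node $i$. On the disk, the residuals $\hat{\mathbf P}_i\mathbf z-\hat{\mathbf q}_i$ and $\bar{\mathbf P}\mathbf z-\bar{\mathbf q}$ differ in norm by at most $E=\sqrt{1+\varrho^2}\,\|\mathbf e\|_2$. The second residual vanishes at $\mathbf p$, so minimality gives
$$\mu\|\mathbf p_i-\mathbf p\|_2\le\|\bar{\mathbf P}\mathbf p_i-\bar{\mathbf q}\|_2\le2E.$$
Apply Theorem 1 to each entry of $\mathbf e$. ∎

The lower bounds in this paper concern general signals. We do not claim that Theorem 4 is optimal for signals generated by a single target.

## V. Numerical Results

The table evaluates the proved formulas in units of $\gamma h$, with $\beta=\sqrt2\,\gamma$. No simulation is involved. The last column is the bias of the tree part alone under a common ramp.

| Graph and node | Lower bound $\bar d_i$ | Upper bound from (7) | Tree bias $d_{ic}+\bar d_c$ |
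|---|---|---|---|
| Path, $n=100$, end farthest from $c$ | 49.5 | 50.6 | 75 |
| Cycle, $n=100$, node opposite $c$ | 25 | 27.0 | 75 |
| $31\times31$ grid, corner | 30 | 31.1 | 45.5 |

For comparison, [1] suggests replacing the signum by a saturation in discrete time. Suppose that each link then moves at most $|x_i-x_j|$ per step from the larger estimate to the smaller. Give the two halves of a path, with $n$ even, the slopes $\gamma$ and $-\gamma$. In any equilibrium of the estimates, link $m$ carries $\gamma h\min\{m,n-m\}$ per step. The estimates therefore span at least $\gamma hn^2/4$. For $n=100$, some node has error at least $1250\,\gamma h$.

## VI. Conclusion

On a fixed connected graph, with the set-up of Assumption 3, the best guaranteed root-mean-square error at node $i$ lies between $\gamma h\bar d_i$ and $\gamma h(\bar d_i+2)$. Signum messages reach this accuracy in finite time with two bits per link direction and step in expectation. Exact finite-time tracking is the case $h=0$. Deterministic algorithms with a fixed message length lose a factor approaching $3$ on some graphs, and this factor is sharp as the length grows. It remains open whether the logarithm in Theorem 2 is necessary, and what the optimal accuracy is on switching networks.
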